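# Over-relaxed event chains mix one-dimensional lattice hard spheres in $O(N^2\log\log N)$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward swap Metropolis algorithm of Lei and Krauth preserves the hard-sphere distribution whichever sphere is active, and however long it remains so. We ask how fast it can mix if this schedule is drawn in advance, without knowledge of the configuration. We treat $N$ spheres on a periodic one-dimensional lattice, with unit steps and a density bounded away from $0$ and $1$, and we disregard labels and rotations. For chain lengths distributed uniformly over one turn of the ring, we prove that the sequential order is asymptotically optimal. It still requires of order $N^2\log N$ steps, and we compute the prefactor. We then construct a schedule that mixes in $O(N^2\log\log N)$ steps, whereas every schedule needs at least of order $N^2$. It cancels each long density wave to first order by moving spheres through half a wavelength. The density profile then converges quadratically, as in Newton's method.

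## Global balance, schedules, over-relaxation

A Monte Carlo algorithm consists of moves that preserve a distribution $\pi$, and of a schedule that decides which move is made when. Its mixing time is the number of moves after which the distribution $\mu$ of the configuration has a small total variation distance (TVD),

$$\|\mu-\pi\|_{\rm TV}=\max_E|\mu(E)-\pi(E)|,$$

for every initial configuration [1]. In systems of $N$ particles, this time commonly exceeds the relaxation time of the longest density wave by a factor $\log N$. The wave decays exponentially, and it must come down from order one to the level $N^{-1/2}$ of equilibrium fluctuations. A better schedule usually changes only the rate of this decay.

For hard spheres at fixed density on a periodic 1D lattice, the reversible Metropolis algorithm mixes in order $N^3\log N$ steps [2]. Kapfer and Krauth [3] found numerically that $N^2\log N$ steps suffice for the lifted forward Metropolis algorithm, a finite-step version of event-chain Monte Carlo (ECMC) [4]. Lei and Krauth [5] added a swap of labels to each rejected move, which makes every sequence of active spheres admissible. For infinitesimal steps, they proved that activating the spheres in sequence gives a perfect sample in $O(N^2)$ events. For finite steps, their simulations returned to $N^2\log N$, and they left the reason open. Mixing on the scale $N^2$ has since been observed numerically in algorithms with an additional move that hands the activity backward [6,7].

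The swap allows far more schedules than the random and the sequential one. It is natural to ask whether any of them escapes the logarithm at finite step size, with the moves left unchanged.

Analogous questions have been studied for card shuffles that exchange neighboring positions. With fair coins, every schedule needs of order $N^3\log N$ exchanges [8], while $N(N-1)/2$ suitably biased coins shuffle perfectly [9]. The latter construction addresses positions. Our schedules can only name a sphere, whose position they do not know. They are closer to the card-cyclic-to-random shuffle, where moving the cards in the order of their labels does not remove the logarithm [10]. For Gaussian distributions, over-relaxation [11] and polynomial acceleration [12] choose updates that suppress prescribed modes of a linear iteration. We borrow this idea for a dynamics that is nonlinear and discrete.

In this paper, we treat the unit-step algorithm on the lattice, at densities bounded away from $0$ and $1$. We first identify the origin of the logarithm for uniformly distributed chain lengths, and show that no order of the active spheres removes it. We then choose the order and the lengths together, and obtain mixing in $O(N^2\log\log N)$ steps. We know of no earlier configuration-independent schedule, proven or conjectured, that improves on $N^2\log N$ for these finite moves.

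## Hard spheres on a lattice, cells, heights

We place $N$ labeled spheres, each occupying one site, on a ring of $L$ sites. There are $M=L-N$ holes. We write $\rho=N/L$ and $a=1-\rho$, and we assume

$$\rho_0\le\rho\le1-\rho_0 \tag{1}$$

for a fixed $\rho_0>0$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\rho_0$. The number $N$ is taken sufficiently large.

In one *step*, the active sphere attempts to advance by one site. If the site is empty, the move is accepted. Otherwise, the sphere swaps its label with the occupant. In both cases, the active label changes places with whatever is in front of it. A *chain* consists of $l$ steps with the same active label, where $0\le l\le L-2$.

Holes never overtake one another, and we number them cyclically by $x\in\mathbb Z_M$. Up to rotation, a configuration is then a cyclic word of $L$ distinct letters. A chain of sphere $i$ leaves the word of the other letters unchanged, and advances $i$ by $l$ among the $L-1$ *slots* between them. It therefore permutes the words and preserves their uniform distribution $\pi$.

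*Cell* $x$ contains the $n_x$ spheres between holes $x-1$ and $x$. The vector $\mathbf n=(n_x)$ determines all unlabeled distances between neighboring spheres, which are the observables of ref. [5]. We denote by $d$ the TVD between the distribution of $\mathbf n$ and its equilibrium distribution, maximized over initial configurations.

A *blind schedule* is a random list of active labels and chain lengths that is independent of the initial configuration. The schedules of refs. [3,5] are blind. Without this restriction, our problem would be easy. One could activate $i=1,\dots,N$ in turn, count only the steps past holes and past labels smaller than $i$, and stop at a uniform count in $\{0,\dots,M+i-2\}$. This inserts each sphere uniformly among the letters already placed, and gives a perfect sample. A blind schedule must count all steps alike.

For a set $A$ of labels, with $n_x^A$ members in cell $x$, we define a height function, up to an additive constant, by

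$$h_A(x)-h_A(x-1)=\frac1L\Big(n_x^A-\frac{|A|}{M}\Big). \tag{2}$$

We write $h$ when $A$ contains all labels. Heights are measured by their oscillation, $\|h\|=\max h-\min h$. The distance in sites from hole $x-m$ to hole $x$ is

$$z_m=\frac ma+L\,[h(x)-h(x-m)]. \tag{3}$$

A chain of length $l$ passes hole $x$ exactly if the active sphere is among the $l$ letters preceding this hole. It then lowers $h(x)$ by $1/L$, and also $h_A(x)$ if the sphere belongs to $A$.

The noise level will be

$$\eta=N^{-1/2}\log N.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2N}$. Polynomially many such events may be intersected. We use the inequalities of Hoeffding and Azuma [13]. They apply to a sum of $m$ martingale differences bounded by one, and to the centered number of marked items in a sample of size $m$ drawn without replacement. Either exceeds $s\sqrt m$ in modulus with probability at most $2e^{-s^2/2}$.

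In equilibrium, spheres and holes are arranged uniformly behind any given hole. W.o.p., the number of holes in every such stretch is within $aL\eta$ of $a$ times its length. By eq. (3),

$$\|h\|\le\eta\quad\text{w.o.p. under }\pi. \tag{4}$$

## Uniform chains, sequential order

A chain is *uniform* if its length is drawn uniformly from $\{0,\dots,L-2\}$, independently of everything else. This is the lattice counterpart of the choice for which ECMC samples perfectly. We define $\gamma>0$ and $\theta>0$ by

$$\sum_{j=0}^{N-1}e^{\gamma j}=L,\qquad e^\theta-1=\frac\theta\rho, \tag{5}$$

so that $N\gamma=\theta+O(1/N)$.

**Theorem 1.** *Assume eq. (1), and run $t$ uniform chains.*

*(a) For the sequential order $1,\dots,N,1,\dots,N,\dots$, we have $d\le Le^{-\gamma t}$.*

*(b) For every order chosen independently of the configuration and of the lengths, $d\to1$ as $N\to\infty$ if $\gamma t\le\log N-3\log\log N$.*

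The sequential order is thus asymptotically optimal. It has a cutoff at $N\log N/\theta$ chains, that is, at $NL\log N/(2\theta)$ steps.

For the proof, note that a uniform chain reinserts the active sphere directly in front of a uniformly chosen other letter, its *parent*. We call all spheres *old* at the start. After each of its chains, a sphere is old if and only if its parent is an old sphere. Let $B_t$ be the number of old spheres.

Two copies of the algorithm that use the same parents agree, by induction, on the cyclic order of all letters that are not old. Taking one copy in equilibrium gives $d\le\langle B_t\rangle$.

Let $v_s$ be the probability that the sphere moved in chain $s$ is old just afterwards. We assign the initial spheres the indices $s=-N+1,\dots,0$, with $v_s=1$. For a fixed order, $(L-1)v_s$ is the sum of $N-1$ earlier values with distinct indices, namely those of the latest chains of the other spheres. For the sequential order, these indices are $s-1,\dots,s-N+1$. Induction with eq. (5) gives $v_s\le e^{-\gamma s}$ for the sequential order, and $v_s\ge e^{-\gamma(s+N)}$ for every order. Summing over the spheres,

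$$\langle B_t\rangle\le Le^{-\gamma t}\ \text{ (sequential)},\qquad \langle B_t\rangle\ge Le^{-\gamma(t+N)}\ \text{ (any order)}. \tag{6}$$

This proves (a).

For (b), we need $B_t$ to be concentrated. We follow the ancestry of each sphere backward from time $t$. A line sitting on a sphere jumps to its parent on reaching a chain of that sphere, and it dies if the parent is a hole. The old spheres are those whose lines survive. Each jump kills the line with probability $M/(L-1)$, and hits a given letter with probability at most $1/(L-1)$.

Let $w_s$ be the expected number of lines that jump at chain $s$. Such a line either starts on the sphere concerned or has jumped onto it, so $w_s\le1+N/M$. The positions of the lines just after chain $s$ depend only on later parents. Revealing the parents chronologically therefore gives a martingale for $B_t$ whose $s$th increment has variance at most $w_s^2v_s$. The sum $\sum_sw_sv_s$ is the expected total number of jumps of surviving lines. As the number of jumps of a line has a geometric tail,

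$$\operatorname{Var}B_t\le C\log^2N\,\langle B_t\rangle+o(1).$$

Under the condition of (b), eq. (6) and Chebyshev's inequality give $B_t\ge c\log^3N$ with probability tending to one. If all spheres start in one cell, the old spheres are all in that cell. In equilibrium, a cell with at least $k$ spheres exists with probability at most $M[N/(L-1)]^k$. This proves (b). ∎

The logarithm thus arises because swaps use up steps. A chain ends inside a cluster with a probability proportional to the cluster's size, so the cluster is refilled while it is being emptied.

Part (a) did not use eq. (1). For $L\to\infty$ at fixed $N$, it gives $d\to0$ after exactly $N$ chains, as for sequential ECMC. On the lattice, the limits of small steps and of large $N$ therefore do not commute, as the continuum simulations of ref. [5] suggested.

We will also use uniform chains in *random order*, where the active labels are independent and uniform. Each chain then multiplies $\langle B_t\rangle$ by $1-M/[N(L-1)]$, so that

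$$\langle B_t\rangle\le Ne^{-at/N}. \tag{7}$$

## From over-relaxation to quadratic convergence

Our main result is that other chain lengths do better.

**Theorem 2.** *Under eq. (1), there is a blind schedule of at most $CN^2\log\log N$ steps after which $d\le4/\log^3N$. For any schedule of at most $NM/16$ steps, $d\to1$.*

The second statement is a transport bound, like the diameter bounds of ref. [14]. Start with all spheres in one cell. A step advances at most one sphere by one cell. After $NM/16$ steps, at least $3N/4$ spheres have advanced by fewer than $M/4$ cells. By eq. (4), such configurations have vanishing equilibrium probability.

The first statement occupies this section and the next. We fix a power of two $K$ and a length $\Lambda$ with

$$\log^3N\le K<2\log^3N,\qquad \Lambda=\lfloor2L/K\rfloor.$$

Density waves with wave numbers $|k|\ge K$ will be damped by many short chains, and those with $0<|k|<K$ will be cancelled. Functions $f(y)$ on $\mathbb R/\mathbb Z$ are compared with heights at the points $y=x/M$.

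**Short chains.** A *smoothing run* consists of $NK$ chains in random order, with independent lengths uniform on $\{0,\dots,\Lambda-1\}$. It takes at most $2NL$ steps.

Suppose that initially $\|h\|\le\delta$, where $K\eta\le\delta\le K^{-3}$. We claim that w.o.p.

$$\|h\|\le2\delta\ \text{ throughout},\qquad \|h-g\|\le CK^2(\delta^2+\eta)\ \text{ at the end}, \tag{8}$$

for a real trigonometric polynomial $g(y)=\sum_{0<|k|<K}g_ke^{2\pi iky}$ with $|g_k|\le\delta$.

The $l$ letters preceding hole $x$ contain $l-\#\{m\ge1:z_m\le l\}$ spheres. The next chain therefore passes this hole with probability

$$\frac1N\Big[\langle l\rangle-\frac1\Lambda\sum_{m\ge1}(\Lambda-z_m)_+\Big].$$

We insert eq. (3) and use the elementary inequality

$$\big|(u-v)_+-u_++v\,\mathbf 1_{u\ge0}\big|\le|v|\,\mathbf 1_{|u|\le|v|}$$

with $u=\Lambda-m/a$ and $v=L[h(x)-h(x-m)]$. At most $2L\|h\|+1$ values of $m$ contribute an error. Up to a constant in $x$,

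$$h_{t+1}=Ph_t+\xi_t+\zeta_t,\qquad (Ph)(x)=(1-q)h(x)+\frac qr\sum_{m=1}^rh(x-m), \tag{9}$$

where $r=\lfloor a\Lambda\rfloor$ and $q=r/(N\Lambda)\ge a/(2N)$. The $\xi_t$ are martingale differences bounded by $1/L$. The error satisfies $|\zeta_t|\le CK\delta^2/N$ as long as $\|h_t\|\le2\delta$.

The matrix $P$ is stochastic. By Azuma's inequality, w.o.p., $|\sum_{s<t}P^{t-1-s}\xi_s|\le\sqrt K\eta$ for all $x$ and all $t\le NK$. Induction on $t$ now gives

$$\|h_t-P^th_0\|\le CK^2\delta^2+2\sqrt K\eta\le\delta,$$

and with it the first part of eq. (8).

The eigenvalues of $P$ are $1-q+q\varphi_k$, where $\varphi_k=r^{-1}\sum_{m=1}^re^{-2\pi ikm/M}$. For $K\le|k|\le M/2$, we have $|\varphi_k|\le M/(2r|k|)\le1/2$. These modes contribute at most $M\delta e^{-aK/4}\le\eta$ to $P^{NK}h_0$. The remaining nonconstant modes form $g$, which proves eq. (8).

**Chains of fixed length.** Let $R$ be an integer, to be chosen below in terms of $\rho_0$, and let $p=\rho/R$. Let $A$ be a set of $\lfloor N/R\rfloor$ or $\lceil N/R\rceil$ labels. In a *visit* of $A$ with range $\omega\in(0,1/2]$, each member of $A$ runs one chain of length $l=\lfloor\omega L\rfloor$, in the order of a fresh uniform permutation of $A$. We write

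$$\nabla f(y)=f(y)-f(y-\omega).$$

Suppose that $\|h-f\|\le\varepsilon$ and $\|h_A-f_A\|\le\varepsilon$ before the visit. Here $f$ and $f_A$ have Lipschitz constants at most $\sigma\le1$, and $\varepsilon\ge\sigma^2+\eta$. We claim that w.o.p., after any number $t\le|A|$ of chains,

$$\|h_t-f_{t/L}\|\le C\varepsilon,\qquad\text{where}\quad f_u=f+(e^{u\nabla}-1)\Big(f-\frac{f_A}p\Big). \tag{10}$$

Since $h_A$ changes by the same amount as $h$, it then stays within $C\varepsilon$ of $f_A+f_{t/L}-f$. The heights of sets disjoint from $A$ do not change.

The function $f_u$ solves $\partial_uf_u=\nabla(f_u-f_A/p)$. Its Lipschitz constant is at most $C\sigma$, because $\nabla$ at most doubles Lipschitz constants. Put $u=t/L$ and $e_t=\|h_t-f_u\|$. Let $m$ be the number of holes among the $l$ letters preceding hole $x$. Then $z_m\le l<z_{m+1}$, and eq. (3) gives

$$\omega=\frac mM+f_u(y)-f_u\Big(y-\frac mM\Big)+O\Big(e_t+\frac1N\Big).$$

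In particular, $|m/M-\omega|\le C(\sigma+e_t+1/N)$. Replacing $m/M$ by $\omega$ in the argument of $f_u$ or $f_A$ thus costs only $O(e_t+\varepsilon)$, and

$$\frac mM=\omega-\nabla f_u(y)+O(e_t+\varepsilon). \tag{11}$$

The $l$ letters include all spheres of the cells $x-m+1,\dots,x$, and possibly some of cell $x-m$. By eq. (2), the fraction of $A$ that started in these cells, with or without the last one, is

$$\frac mM+\frac{\nabla f_A(y)}p+O(e_t+\varepsilon).$$

The members of $A$ that have not yet been active are still in their initial cells. They form a uniform sample of size $|A|-t$. W.o.p., their fraction in every interval of cells is within $(|A|-t)^{-1/2}\log N$ of the initial fraction of $A$. The next active sphere is uniform among them. With eq. (11), it passes hole $x$ with conditional probability

$$\omega-\nabla\Big(f_u-\frac{f_A}p\Big)(y)+O\Big(e_t+\varepsilon+\frac{\log N}{\sqrt{|A|-t}}\Big).$$

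We multiply by $-1/L$ and sum over the chains. The term $\omega$ is constant in $x$. The second term sums to $f_{t/L}-f+O(1/N)$. The sampling errors sum to $O(\eta)$, and the martingale remainder is w.o.p. $O(\eta)$. Hence $e_t\le C\varepsilon+(C/L)\sum_{s<t}e_s$, and Gronwall's inequality gives eq. (10).

**Cancellation.** On a wave with $e^{-2\pi ik\omega}=-1$, the operator $\nabla$ acts as multiplication by $2$. The chains carry spheres from the crests to the troughs, and we stop them when the amplitude crosses zero.

The simplest case is $R=1$ and $f_A=f$. Equation (10) then multiplies the amplitude by $(1-ae^{2t/L})/\rho$, which vanishes at

$$t=\frac L2\log\frac LM. \tag{12}$$

At half filling, one thus moves a fraction $\log2$ of the spheres. This number depends neither on the amplitude nor on the phase of the wave, so a blind schedule can use it. It is smaller than $N$ for $\rho\le0.79$.

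To cover all densities, we split the labels into $R$ groups and visit the groups cyclically. Let each group start with amplitude $1/R$. Let $s_j$ be the amplitude of the group concerned after the $j$th visit, with $s_j=1/R$ for $-R<j\le0$. The total amplitude is $S_j=s_j+\dots+s_{j-R+1}$. With $\kappa=e^{2p}-1$, eq. (10) at $u=p$ gives

$$s_j=s_{j-R}+\kappa\Big(S_{j-1}-\frac{s_{j-R}}p\Big).$$

This linear recurrence has the characteristic polynomial

$$\chi(z)=z^R+\frac\kappa p-1-\kappa\,(1+z+\dots+z^{R-1}),$$

and $(S_j)_{j\ge0}$ obeys the same recurrence.

We choose $R$ such that $(R+1)\kappa<2$ for all $\rho\le1-\rho_0$. This is possible because $(R+1)\kappa\to2\rho$ as $R\to\infty$. For $z\ge0$, we have $z^j+z^{R-j}\le1+z^R$. Since also $\kappa/p\ge2$,

$$\chi(z)\ge(1+z^R)\Big[1-\frac{(R+1)\kappa}2\Big]>0.$$

By a theorem of Pólya [15], if a real polynomial $\chi$ is positive on $[0,\infty)$, then $(1+z)^m\chi(z)$ has only positive coefficients for all large $m$. This property is open in $\rho$ and persists as $m$ increases. By compactness, a single $m$ serves for the whole interval of eq. (1).

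Some combination of $S_0,\dots,S_{R+m}$ with positive coefficients therefore vanishes. As $S_0=1$, one of these amplitudes is negative. By continuity in $u$, the total amplitude is zero at some $u^*\in(0,p]$ during a visit $j^*\le R+m$. The numbers $j^*$ and $u^*$ depend only on $R$ and $\rho$.

A *pass* of range $\omega$ splits the labels uniformly at random into $R$ groups of sizes $\lfloor N/R\rfloor$ or $\lceil N/R\rceil$. It makes $j^*$ cyclic visits, and stops the last one after $\lfloor u^*L\rfloor$ chains. It takes at most $C\omega N^2$ steps.

Suppose that $\|h-g\|\le\varepsilon$ before a pass, for a trigonometric polynomial $g$. By Hoeffding's inequality, each group has $\|h_A-g/R\|\le\varepsilon+C\eta$ w.o.p. We can then apply eq. (10) to the successive visits, provided that $\sigma\le1$ bounds all Lipschitz constants that occur and $\varepsilon\ge\sigma^2+\eta$. Rounding the numbers of chains costs $O(1/N)$. The pass thus multiplies the error $\varepsilon$ by at most $C$. It multiplies each coefficient $g_k$ by a factor of modulus at most $C$, and this factor is zero whenever $e^{-2\pi ik\omega}=-1$.

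**Rounds.** A *round* is a smoothing run followed by passes of ranges

$$\omega=\frac12,\ \frac14,\ \frac18,\ \dots,\ \frac1K.$$

Because the ranges are summable, a round takes $O(N^2)$ steps. The pass of range $2^{-j}$ cancels all odd multiples $k$ of $2^{j-1}$, and later passes keep these coefficients at zero. Together, the passes cancel the entire polynomial $g$ of eq. (8).

There are only $\log_2K$ passes, so the constant factors accumulate to a fixed power of $K$. All Lipschitz constants are bounded by $\sigma=K^C\delta$. We may start with $\varepsilon=\sigma^2+CK^2(\delta^2+\eta)$, and we end with an error of at most $K^C\varepsilon$. There is consequently a constant $b\ge3$, depending only on $\rho_0$, such that for $K\eta\le\delta\le K^{-b}$, w.o.p.

$$\|h\|\le\delta\ \text{ before a round}\quad\Longrightarrow\quad\|h\|\le K^b(\delta^2+\eta)\ \text{ after it}. \tag{13}$$

**The schedule.** With $t_0=\lceil(2b+6)(N/a)\log K\rceil$, the schedule of Theorem 2 has four stages:

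1. $t_0$ uniform chains in random order;
2. $\lceil\log_2\log N\rceil$ rounds;
3. one smoothing run;
4. $t_0$ uniform chains in random order.

It is blind, and it takes $O(N^2\log\log N)$ steps.

In stage 1, the coupling with an equilibrium copy and eq. (4) give $\|h\|\le\eta+B_{t_0}/L$ w.o.p. By eq. (7) and Markov's inequality, $\|h\|\le\delta_0=K^{-2b}$ at the end of this stage, except with probability at most $1/K$.

In stage 2, we apply eq. (13) with $\delta_{j+1}=K^b(\delta_j^2+\eta)$. The rescaled values $\hat\delta_j=2K^b\delta_j$ satisfy

$$\hat\delta_0\le1/e,\qquad \hat\delta_{j+1}\le\max\big(\hat\delta_j^2,\,4K^{2b}\eta\big).$$

All $\delta_j$ thus lie in the admissible range. Except with probability at most $2/K$, stage 2 ends with

$$\|h\|\le\delta_*=2K^b\eta. \tag{14}$$

## Relative entropy, total variation distance

A flat height function says little about the microscopic arrangement of the spheres. We now show that stages 3 and 4 bring every configuration satisfying eq. (14) within TVD $1/K$ of equilibrium. We use the relative entropy $D(\mu\|\pi)=\sum\mu\log(\mu/\pi)$, with its chain rule, joint convexity and monotonicity under Markov kernels, and Pinsker's inequality $2\|\mu-\pi\|_{\rm TV}^2\le D(\mu\|\pi)$ [16].

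Both stages use the random order. We may therefore permute the labels uniformly at the start of stage 3 without affecting the distribution of $\mathbf n$. The distribution $\mu$ then remains symmetric in the labels. Its relative entropy is the same whether computed for the word, for $\mathbf n$, or for $X=(X_1,\dots,X_N)$, where $X_i$ is the cell of sphere $i$.

Under $\pi$, the weight of $X$ is proportional to $\prod_xn_x!$. This is a Pólya urn: given the cells of some spheres, a further sphere chooses a cell with probability proportional to one plus its current occupation.

**Conditional entropies.** Divide the cells into blocks, and let $Y_i$ be the block of sphere $i$. Condition $\mu$ and $\pi$ on a value of $Y=(Y_i)$ for which each block has at most $C$ times as many spheres as cells. The conditioned $\pi$ is a product of Pólya urns, one per block.

For a set $I$ of labels not containing $j$, let $\nu_I$ and $\pi_I$ be the distributions of $X_j$ given $X_I=(X_i)_{i\in I}$ under the two conditioned measures. Let $H_j(I)$ be the mean of $D(\nu_I\|\pi_I)$ under the conditioned $\mu$. We claim that

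$$H_j(I)\le C\log N\;H_j(I')\qquad\text{for }I\subset I',\ j\notin I'. \tag{15}$$

Let the block of $j$ have $m$ cells, and let it contain $s$ spheres of $I$ and $s'$ spheres of $I'$. Given $X_I$, each of the $s'-s$ additional spheres has distribution $\nu_I$, by symmetry. The conditional means of $\nu_{I'}$ and $\pi_{I'}$ are therefore $\nu_I$ and

$$\tilde\nu=\lambda\pi_I+(1-\lambda)\nu_I,\qquad\lambda=\frac{m+s}{m+s'}\ge c.$$

By joint convexity, $H_j(I')$ is at least the mean of

$$D(\nu_I\|\tilde\nu)\ge\sum\big(\sqrt{\nu_I}-\sqrt{\tilde\nu}\big)^2\ge\frac{\lambda^2}4\sum\frac{(\nu_I-\pi_I)^2}{\nu_I+\pi_I}.$$

On the block, $\pi_I\ge1/L$. For $0\le z\le L$, we have $z\log z-z+1\le C\log L\,(z-1)^2/(z+1)$. With $z=\nu_I/\pi_I$, this bounds $D(\nu_I\|\pi_I)$ by $C\log L$ times the last sum, which proves eq. (15).

**Stage 3.** We separate the entropy within blocks from that of the block occupations, as is customary for conservative dynamics [17]. Take $2K$ blocks of $M/(2K)+O(1)$ consecutive cells. The *weight* of a block is its number of cells plus its number of spheres. We call $Y$ *balanced* if all weights lie in $[\Lambda/8+1,\Lambda/2]$. Equation (15) applies to every balanced $Y$.

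By eqs. (8) and (14), w.o.p. $\|h\|\le2\delta_*$ throughout stage 3. All weights are then $(1+o(1))\Lambda/4$, so that $Y$ is balanced.

Consider a chain of sphere $i$, and fix the word of the other letters. The slots form a cycle, which the blocks divide into arcs. If $Y$ is balanced, all arc lengths lie between $\Lambda/8$ and $\Lambda/2$. Let $Q$ resample the slot uniformly within its arc and then shift it forward by $\lfloor\Lambda/2\rfloor$. For such arc lengths, the displacements of $Q$ lie in $\{0,\dots,\Lambda-1\}$, and its matrix elements are at most $8/\Lambda$. The short chain therefore equals $\frac18Q+\frac78Q'$, with a doubly stochastic matrix $Q'$.

By convexity and the chain rule, the chain then removes at least one eighth of the conditional relative entropy of the slot given its arc. For other arc lengths, it does not increase the relative entropy. The conditional relative entropy can only decrease if we retain just the cell of sphere $i$, and then just the cells of the other spheres. The second reduction uses convexity and the fact that the equilibrium distribution of $X_i$ depends on the other spheres only through their cells.

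Let $\mathcal H_t=D(\mu_t\|\pi)$, where $\mu_t$ is the distribution after $t$ chains. Averaging over $i$, we obtain

$$\begin{aligned}\mathcal H_t-\mathcal H_{t+1}&\ge\frac1{8N}\Big\langle\mathbf 1_{\rm balanced}\sum_iH_i(\{j:j\ne i\})\Big\rangle\\&\ge\frac c{N\log N}\Big\langle\mathbf 1_{\rm balanced}\,D\big(\mu_t(\cdot|Y)\,\|\,\pi(\cdot|Y)\big)\Big\rangle.\end{aligned} \tag{16}$$

The second line follows from eq. (15) with $I=\{1,\dots,i-1\}$ and the chain rule.

The last average differs from $\mathcal H_t$ by two terms. The first comes from unbalanced $Y$. It is $o(1)$, because there are at most $L^N$ words, so that all relative entropies are at most $N\log L$.

The second term is the relative entropy of $Y$. By symmetry, it equals that of the block occupations, and it is at most the $\mu_t$-mean of $-\log\pi(\text{block occupations})$. If a block has $m$ cells and $n$ spheres, these can be arranged in $\binom{n+m-1}n$ ways. Since $\binom{L-1}N\rho^Na^M\le1$,

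$$\pi(\text{block occupations})\ge\prod_{\rm blocks}\binom{n+m-1}n\rho^na^m.$$

With $w=n+m$, each factor is $m/w$ times a binomial probability. The standard entropy bound for binomial coefficients [16] shows that this probability is at least

$$\frac1{w+1}\exp\Big[-\frac{(n-\rho w)^2}{w\rho a}\Big].$$

For $\|h\|\le2\delta_*$, we have $|n-\rho w|\le2L\delta_*$ and $w\ge cN/K$. The exceptional event again contributes $o(1)$. The two terms together are thus at most

$$CK\log N+CK^2N\delta_*^2\le K^{2b+3}.$$

Equation (16) now reads

$$\mathcal H_{t+1}-K^{2b+3}\le\Big(1-\frac c{N\log N}\Big)\big(\mathcal H_t-K^{2b+3}\big).$$

We have $\mathcal H_0\le N\log L$, and the run has $NK\ge N\log^3N$ chains. Stage 3 therefore ends with

$$D(\mu\|\pi)\le K^{2b+3}+1. \tag{17}$$

**Stage 4.** We finally claim that $t$ uniform chains in random order, started from any symmetric $\mu$, give

$$D(\mu_t\|\pi)\le C\log N\;e^{-at/N}D(\mu\|\pi). \tag{18}$$

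On occupation vectors, these chains form a Moran model with mutation [18]. We use its classical expansion in lines of descent [19], which we rederive briefly.

Let $V$ remove a uniformly chosen sphere. Let $U$ add a sphere to a configuration of $k$ spheres, in cell $x$ with probability $(n_x+1)/(M+k)$. Both map equilibrium to equilibrium. With products read from left to right, a uniform chain is $VU$. On configurations of $k$ spheres, a comparison of off-diagonal elements gives

$$UV=(1-\alpha_k)\,\mathrm{Id}+\alpha_kVU,\qquad\alpha_k=\frac{k(M+k-1)}{(k+1)(M+k)}.$$

For $G_k=V^{N-k}U^{N-k}$, repeated use of this relation yields

$$G_kVU=(1-\beta_k)G_k+\beta_kG_{k-1},\qquad\beta_k=\prod_{j=k}^{N-1}\alpha_j=\frac{k(M+k-1)}{N(L-1)}\ge\frac{ak}N.$$

Hence $(VU)^t$ is a mixture of the kernels $G_k$, with $\langle k\rangle\le Ne^{-at/N}$.

The entropy $D(\mu G_k\|\pi)$ is at most the relative entropy of $(X_1,\dots,X_k)$. With a single block containing all cells, the latter equals $\sum_{j\le k}\Delta_j$, where $\Delta_j=H_j(\{1,\dots,j-1\})$. By symmetry and eq. (15), $\Delta_j\le C\log N\,\Delta_{j'}$ for $j\le j'$. For $k\le N/2$, averaging over $j'>N/2$ gives

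$$D(\mu G_k\|\pi)\le C\log N\;\frac kN\,D(\mu\|\pi).$$

For $k>N/2$, this bound is trivial. Convexity now proves eq. (18).

With $t=t_0$, eqs. (17) and (18) give a final relative entropy of at most $K^{-2}$. By Pinsker's inequality, the TVD is at most $1/K$. Adding the probability that eq. (14) fails, we find $d\le3/K\le4/\log^3N$. This completes the proof of Theorem 2. ∎

## Conclusions

We have studied blind schedules of the forward swap Metropolis algorithm for lattice hard spheres, at densities bounded away from $0$ and $1$. With uniform chain lengths, the sequential order is asymptotically optimal and mixes in $NL\log N/(2\theta)$ steps. With suitably chosen lengths and orders, the same moves mix in $O(N^2\log\log N)$ steps. This is within a factor $\log\log N$ of the lower bound for all schedules.

Three ingredients produce the gain. The swap permits the active spheres to be drawn without replacement, so that a density wave can be driven through zero. Shorter waves are cancelled by proportionally shorter chains, so that a whole round costs only $O(N^2)$ steps. Each round then squares the deviation from a flat profile, up to logarithmic factors, until the noise level is reached.

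Our construction is asymptotic, and we have not optimized its constants. We do not know whether a blind schedule can mix in $O(N^2)$ steps, or whether the factor $\log\log N$ is necessary. The proofs also rely on the spheres that are passed remaining in their cells. In the continuum with random step sizes, these spheres are displaced, and the corresponding statements remain open. Equation (12) suggests a simple numerical test there: a single half-turn pass, stopped at the right moment, should remove the longest density wave to first order.
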